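# An Exact Structural Stability Principle for Equilibrium Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask which equilibrium causal models can be obtained by equilibrating a stable dynamic model. Equilibration erases the differential orders of the variables, so we leave the orders free. We prescribe only the equilibrium equations and the equations in which each variable's derivatives may appear. We prove that a stable dynamic model exists if and only if the equilibrium Jacobian is invertible and every feedback component contains a loop that passes through exactly one differentiation. This completes the Structural Stability Principle of Dash and Druzdzel to a necessary and sufficient criterion, which can be checked in polynomial time. The criterion also identifies the manipulations that destabilize every underlying dynamic model. Some of these leave a feedback loop through every dynamic variable and have a unique, correctly predicted equilibrium.

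## 1 Introduction

An equilibrium causal model predicts where a system will come to rest after an action. The prediction is useful only if the system does come to rest, and that depends on dynamics which the model has discarded. Dash and Druzdzel [2002] drew attention to this difficulty. Their *Structural Stability Principle* says that a dynamic variable can have a stable fixed point only if it lies on a feedback loop. They used it to show that some manipulations of recursive equilibrium models leave no equilibrium at all. Later work has clarified how equilibrium equations should be manipulated [Dash, 2005; Mooij *et al.*, 2013; Blom and Mooij, 2023], generally taking convergence as a hypothesis.

The principle is only a necessary condition. It also has a notable feature: it makes no reference to the length of the chain of derivatives behind each variable, which is information that equilibration removes. We ask for the strongest principle with this feature. *Given equilibrium equations, when is there a stable dynamic model, of any order, whose equilibration they are?* We show that in each feedback component only the two lowest coefficients of the characteristic polynomial matter. If they can be made nonzero, then all of the Routh–Hurwitz conditions can be met.

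To our knowledge this question has not been studied. The closest work concerns first-order systems $\dot x=Bx$ with a prescribed graph on $n$ vertices. Belabbas [2013] showed that stability requires, for each $k\le n$, disjoint cycles covering exactly $k$ vertices. He also showed that it suffices for these vertex sets to be nested, a condition whose numerical form is due to Fisher and Fuller [1958]. The problem is solved for symmetric graphs [Kirkoryan and Belabbas, 2014]. In general neither condition is exact, and the sufficient one is NP-complete to check [Poças *et al.*, 2026]. We show that when the orders are free, the two cases $k=n$ and $k=n-1$ are necessary and sufficient for a strongly connected graph.

Other classes of dynamics have also been treated. Aizerman and Gantmacher [1954] studied single loops, where the obstruction caused by two integrators in series is classical. Belabbas *et al.* [2026] give an exact criterion for first-order systems with time-varying coefficients. Decentralized control theory [Wang and Davison, 1973] allows compensators with zeros, which in our terms lets a mechanism use the derivatives of its inputs. Our systems are autonomous, and the theorem holds even if each equation may contain only the derivatives of its own variable. The main step of the proof is an interpolation result for stable polynomials.

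In Section 2 we define the models. In Section 3 we give two examples, and in Section 4 we formulate the criterion that explains them. In Section 5 we prove that the criterion is exact, and in Section 6 we discuss its scope.

We use the following notation. $B_J$ is the principal submatrix of $B$ on the index set $J$. A *component* of a directed graph is a strongly connected component. A real polynomial is *Hurwitz* if all of its roots have negative real part. Its coefficients, up to its degree, are then nonzero and of one sign. A polynomial is *multi-affine* if it has degree at most one in each variable.

## 2 Equilibrium Models and Their Dynamics

### 2.1 Equilibrium Models

Following Mooij *et al.* [2013], we label each equation by the variable whose mechanism it describes. That variable need not appear in the equation.

**Definition 1 (equilibrium model)** *An equilibrium model $M$ consists of:*

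1. *variables $x_i$, $i\in V$, of which those indexed by $D\subseteq V$ are dynamic and the rest are static;*
2. *$C^1$ equations $e_i: f_i(x)=0$, $i\in V$, and a solution $x^*$;*
3. *a set $R\subseteq V\times D$ containing $(j,j)$ for every $j\in D$.*

*We write $A=(\partial f_i/\partial x_j)(x^*)$. We require $A_{V\setminus D}$ to be triangular with nonzero diagonal in some ordering of the static variables.*

A pair $(i,j)\in R$ means that derivatives of $x_j$ may have appeared in $e_i$ before equilibration. The smallest choice, diagonal $R$, allows only effects such as a variable's own inertia and friction.

A *total causal mapping* is a bijection $\sigma:V\to V$ such that $x_{\sigma(i)}$ appears in $e_i$. Its *causal graph* has an arc $j\to\sigma(i)$ for every other variable $x_j$ appearing in $e_i$. The model is *recursive* if this graph is acyclic. Our theorems do not assume recursivity.

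### 2.2 Dynamic Models

The next definition reverses the equilibration operator of Iwasaki and Simon [1994].

**Definition 2 (realization)** *A realization of $M$ with orders $r_j\ge1$, $j\in D$, is a system of $C^1$ equations $\Phi_i=0$, $i\in V$, in the variables and the derivatives $x_j^{(k)}$, $j\in D$, $1\le k\le r_j$, such that:*

1. *setting all derivatives to zero turns $\Phi_i$ into $f_i$;*
2. *derivatives of $x_j$ appear in $\Phi_i$ only if $(i,j)\in R$;*
3. *$x_j^{(r_j)}$ appears only in $\Phi_j$, with nonzero partial derivative at the equilibrium.*

Near the equilibrium these equations can be solved for the static variables and the highest derivatives, so they define an ordinary differential equation. We call the realization *stable* if its equilibrium is locally exponentially stable.

The linearization is $(A+Q(d/dt))\xi=0$, where the real polynomial matrix $Q(s)$ satisfies
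$$Q(0)=0,\qquad Q_{ij}=0\ \text{ if }(i,j)\notin R,\qquad \deg Q_{ij}<\deg Q_{jj}=r_j\ \text{ if } j\in D,\ i\ne j.\tag{1}$$
Every such $Q$ arises, for example from $\Phi=f(x)+Q(d/dt)x$. The realization is stable exactly when
$$\chi(s)=\det(A+Q(s))$$
is Hurwitz. Since $A_{V\setminus D}$ is invertible, $\deg\chi=\sum_{j\in D}r_j$.

### 2.3 Manipulation

To manipulate $T\subseteq V$ is to delete the equations labelled by $T$ and to hold the variables in $T$ at their values in $x^*$. (In a linear system the values chosen do not affect stability.) The result is an equilibrium model $M_T$ with Jacobian $A_{V\setminus T}$. The same operation turns a realization of $M$ into a realization of $M_T$.

## 3 Limits of the Structural Stability Principle

### 3.1 A Correct Equilibrium That Is Never Reached

Consider the stable system
$$\dot x=y,\qquad \dot y=-x-u,\qquad u=y.$$
Its equilibrium equations are $y=0$, $x+u=0$ and $u=y$, with causal graph $y\to u\to x$. Suppose we set $u=u_0$. Deleting the arc into $u$ predicts $y=0$ and $x=-u_0$, which is indeed the unique equilibrium of the manipulated system. The feedback loop through $x$ and $y$ is intact, so the Structural Stability Principle gives no warning.

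Yet the manipulated system oscillates forever. Giving the variables more inertia or friction cannot stabilize it. If we replace $\dot x$ and $\dot y$ by $p(d/dt)x$ and $q(d/dt)y$, with $p(0)=q(0)=0$, the characteristic polynomial is $1+p(s)q(s)$. It has no term in $s$, so it is never Hurwitz.

### 3.2 A Ring With a Shortcut

Now take $n\ge3$ dynamic variables obeying
$$p_1(d/dt)x_1=-x_n,\qquad p_2(d/dt)x_2=x_1-x_n,\qquad p_k(d/dt)x_k=x_{k-1}\quad(3\le k\le n),$$
with $p_k(0)=0$. The equilibrium model is recursive, and its only arc is $x_n\to x_1$. The characteristic polynomial is
$$\chi=1+p_1+p_1p_2\cdots p_n.\tag{2}$$
No first-order realization is stable. In fact $x_1$ must have order at least $n-1$, since otherwise (2) has no term in $s^{n-1}$.

In this example higher orders do help. For $n=3$, take $p_1=s+5s^2+2s^3$ and $p_2=p_3=s$. Then
$$\chi=2s^5+5s^4+3s^3+5s^2+s+1.$$
The first column of its Routh table is $2,5,1,2,\frac1{10},1$, so the system is stable.

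Our theorem gives a stable realization for every $n$. If, however, $n\ge4$ and we move the term $-x_n$ from the second equation to the third, then $\chi=1+p_1p_2+p_1\cdots p_n$ and no realization is stable.

## 4 Damped Feedback

Suppose that $A$ is invertible, and let $K=A^{-1}$. If $(i,j)\in R$, a steady drift of $x_j$ can add a constant to $e_i$. To first order, this shifts the solution for $x_l$ in proportion to $K_{li}$.

**Definition 3 (response graph)** *The response graph $H$ has vertex set $D$, and an arc $j\to l$ whenever $K_{li}\ne0$ for some $(i,j)\in R$. A component of $H$ is damped if it contains a self-loop.*

When $R$ is diagonal, there is a self-loop at $j$ exactly when $A_{V\setminus\{j\}}$ is invertible. For linear equations, this says that manipulating $x_j$ leaves a unique equilibrium.

There is also a version that uses no numerical information.

**Definition 4 (augmented causal graph)** *Given a total causal mapping $\sigma$, the graph $G^+$ consists of the arcs of the causal graph, called solid, together with a dashed arc $j\dashrightarrow\sigma(i)$ for each $(i,j)\in R$. Dashed self-loops are allowed.*

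**Definition 5 (Damped Feedback Principle)** *$G^+$ satisfies the Damped Feedback Principle if every component containing a dynamic variable contains a cycle with exactly one dashed arc.*

In Section 3.1 the required cycle is $x\dashrightarrow y\to u\to x$. Manipulating $u$ leaves only $x\dashrightarrow y\dashrightarrow x$, which has two dashed arcs. In Section 3.2 the required cycle is $x_1\dashrightarrow x_n\to x_1$, and moving the shortcut destroys it.

## 5 Theorems

In this section we prove that these conditions are exact. We first factor the characteristic polynomial. We then develop the interpolation result needed to make each factor Hurwitz.

Assume that $A$ is invertible. Let $Z$ have an indeterminate $z_{ij}$ in each position $(i,j)\in R$ and zeros elsewhere, and put $W=(KZ)_D$. Then $W_{lj}$ is a linear form in the variables of column $j$ of $Z$, and it is nonzero exactly when $j\to l$ in $H$. For a component $C$ of $H$, define $F_C=\det(I+W_C)$. This polynomial is multi-affine, has constant term $1$, and has linear part $\sum_{j\in C}W_{jj}$. The linear part is nonzero exactly when $C$ is damped.

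The first lemma is a variant of a classical fact about irreducible matrices; compare Hartfiel and Loewy [1984].

**Lemma 1** *$\det(A+Z)=\det A\cdot\prod_CF_C$, and no $F_C$ is a product of two nonconstant polynomials.*

**Proof:** The columns of $KZ$ outside $D$ vanish, and $W$ is block triangular with the components of $H$ as blocks. This gives the formula.

Suppose $F_C=F'F''$, where both factors are nonconstant and have constant term $1$. Since $F_C$ has total degree at most one in the variables of each column, no column contributes variables to both factors. Let $C'$ be the set of columns contributing to $F'$, and let $C''=C\setminus C'$. Setting variables to zero gives $F'=\det(I+W_{C'})$ and $F''=\det(I+W_{C''})$. Comparing the terms that involve exactly the columns in $J$, we get
$$\det W_J=\det W_{J\cap C'}\,\det W_{J\cap C''}\qquad\text{for all }J\subseteq C.\tag{3}$$

Take a shortest cycle of $H$ meeting both $C'$ and $C''$, and let $J$ be its vertex set. By minimality, the difference between the two sides of (3) is a sum with one term for each cycle having vertex set $J$.

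We claim that there is only one such cycle. Cut the chosen cycle into maximal runs lying in $C'$ or in $C''$. A chord $u\to v$ forms a shorter cycle with the segment from $v$ to $u$, so that segment lies within one run. Thus every chord points backward within a run. A cycle through all of $J$ must therefore enter each run at its first vertex, and must then follow the original arcs, since a chord would return to a vertex already visited.

The difference is thus, up to sign, a product of nonzero linear forms. This contradicts (3). □

Hurwitz polynomials cannot interpolate arbitrary data. For instance, they are strictly increasing in absolute value on the positive real axis unless they are constant. The next definition describes sets of nodes at which nonzero data can be prescribed freely.

**Definition 6 (free polynomial)** *A real polynomial $g$ with $g(0)\ne0$ is free if its roots are simple and there is a nonconstant Hurwitz polynomial $w$, with $w(0)=1$, such that each root $\zeta$ of $g$ has one of two types:*

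- *type I: $\zeta$ is not real and $|w(\zeta)|=1$;*
- *type II: $\operatorname{Re}\zeta<0$ and $|w(\zeta)|>1$.*

**Lemma 2** *Let $g$ be free.*

1. *Every real polynomial of the same degree that is sufficiently close to $g$ is free.*
2. *If $a$ is a real polynomial coprime to $g$ with $a(0)=1$, then there are Hurwitz polynomials $h$ of arbitrarily high degree with $h\equiv a\pmod{sg}$.*

**Proof:** Let $u$ be Hurwitz with $\deg u>\deg g$. By adding a Lagrange polynomial of degree at most $\deg g$, we can make any sufficiently small conjugate-symmetric change in the values of $u$ at $0$ and at the roots of $g$. The result is Hurwitz and has the same degree. This remains true if the nodes are moved slightly. We call this *adjusting* $u$. Replacing $w$ by a power, we may assume that $\deg w>\deg g$.

For part 1, a nearby polynomial has a simple root $\tilde\zeta$ near each $\zeta$, and $\tilde\zeta$ is real exactly when $\zeta$ is. Adjust $w$ to take the value $1$ at $0$ and the value $w(\zeta)$ at each $\tilde\zeta$.

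For part 2, put
$$k(s)=(1+s)^{1+\deg g}\prod_{\zeta\text{ of type II}}(1-s/\zeta).$$
This polynomial is Hurwitz and does not vanish at the roots of type I. At such a root, $a(\zeta)/k(\zeta)$ is nonzero, so it has an $m$th root within $O(1/m)$ of the unimodular number $w(\zeta)$. Choose these roots conjugate-symmetrically. For large $m$, adjust $w$ to a polynomial $w_m$ that takes these values and agrees with $w$ at $0$ and at the roots of type II.

At a root of type II we have $k(\zeta)=0$ and $a(\zeta)/w(\zeta)^m\to0$. For large $m$, adjust $k$ to a polynomial $k_m$ that takes the value $a(\zeta)/w(\zeta)^m$ at each such root and agrees with $k$ at $0$ and at the roots of type I.

Then $h=w_m^mk_m$ is Hurwitz and agrees with $a$ at every root of $sg$. These roots are simple, so $sg$ divides $h-a$. □

We next show that free polynomials exist in prescribed residue classes. For $\tau>0$, define a sector and a lemniscate by
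$$\Lambda=\{\zeta\ne0:|\arg(-\zeta)|<\pi/4\},\qquad \Gamma_\tau=\{\zeta\ne0:|1+\tau^2\zeta^2|=1\}.$$
On $\Lambda$ we have $\operatorname{Re}\zeta^2>0$, and hence $|1+\tau^2\zeta^2|>1$. The set $\Gamma_\tau$ has no real points. Call a real polynomial *$\tau$-admissible* if its value at $0$ is $1$ and all of its roots lie in $\Lambda\cup\Gamma_\tau$.

**Lemma 3** *Let $\mu\neq0$ and $\beta$ be coprime real polynomials with $\mu(0)=0$, $\beta(0)=1$ and $\beta>0$ on $[0,\infty)$. For every sufficiently small $\tau$, there are $\tau$-admissible polynomials $g\equiv\beta\pmod\mu$ with arbitrarily many roots in $\Lambda$.*

**Proof:** We work in the finite-dimensional algebra $\mathbb R[s]/(\mu)$. Put $N=\deg\mu-1$. Let $\mathcal I$ be the ideal of residues vanishing at $0$, which has basis $s,\dots,s^N$.

Choose a product $g_0$ of factors $1+ts$, $t>0$, that is coprime to $\mu$ and has the sign of $\beta$ at every real root of $\mu$. This is possible because sign changes are needed only on the negative axis. We may include as many factors as we wish, by placing extra roots far to the left.

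The function $\beta/g_0$ has a local logarithm at each root of $\mu$. Choose these logarithms real at real roots and conjugate at conjugate roots. Hermite interpolation then gives $\ell\in\mathcal I$ with $\beta=g_0\exp\ell$ in the algebra. It therefore suffices to prove that the additive semigroup
$$\mathcal S=\{\ell\in\mathcal I:\exp\ell\text{ is the residue of a $\tau$-admissible polynomial}\}$$
is all of $\mathcal I$. This is trivial if $N=0$, so assume $N\ge1$.

*First, $\mathcal S$ contains an open ball.* For small $t>0$, the logarithmic series gives $(1+ts)^{N+1}=\exp\ell_0$ with $\ell_0\in\mathcal I$. If $\ell\in\mathcal I$ is near $\ell_0$, then $\exp\ell$ is represented by $(1+ts)^{N+1}$ plus a small combination of $s,\dots,s^N$. The roots of this polynomial lie in $\Lambda$.

*Second, $\mathcal S$ contains a finite set that positively spans $\mathcal I$.* Let
$$Y=\Lambda\cup\{v:\operatorname{Re}v^2=-\tfrac12\},\qquad \psi(v)=(\operatorname{Re}v,\operatorname{Re}v^2,\dots,\operatorname{Re}v^N).$$
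Suppose that the convex cone generated by $\psi(Y)$ is not $\mathbb R^N$. Then it lies in a closed half-space, so some nonzero real polynomial $f$ with $f(0)=0$ has $\operatorname{Re}f\ge0$ on $Y$.

For $d\ge3$, the function $\cos d\theta$ changes sign on $|\theta|<\pi/4$. Letting $v\to\infty$ along rays in $\Lambda$ therefore shows that $f=c_2v^2+c_1v$. On the hyperbola $\operatorname{Re}v^2=-\frac12$ we have $\operatorname{Re}f=-c_2/2+c_1\operatorname{Re}v$, and $\operatorname{Re}v$ takes every real value. Hence $c_1=0$ and $c_2\le0$. At $v=-1$ we get $c_2\ge0$, so $f=0$, a contradiction. Consequently finitely many vectors $\psi(v_j)$, with $v_j\in Y$, positively span $\mathbb R^N$.

The equation $|1+v^{-2}|=1$ is equivalent to $\operatorname{Re}v^2=-\frac12$, and $\Lambda$ is preserved by $v\mapsto1/(\tau v)$. Thus $(1-\tau v_js)(1-\tau\bar v_js)$ is $\tau$-admissible. For small $\tau$, it follows that $\mathcal S$ contains the convergent sum
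$$\ell_j=-2\sum_{k\ge1}\operatorname{Re}(v_j^k)\,\frac{\tau^ks^k}{k}.$$
The terms with $k>N$ total $O(\tau^{N+1})$ in a fixed norm. In the basis $(-2\tau^ks^k/k)_{k=1}^N$, the coordinates of $\ell_j$ are therefore $\psi(v_j)+O(\tau)$. Positive spanning is an open condition, so the $\ell_j$ positively span $\mathcal I$ for small $\tau$.

*Finally, $\mathcal S=\mathcal I$.* By rounding coefficients down, every point of $\mathcal I$ is within $\rho=\sum_j\|\ell_j\|$ of a nonnegative integer combination of the $\ell_j$. Adding the ball found above to itself repeatedly, we see that $\mathcal S$ contains a ball with some center $c$ and radius greater than $\rho$. Given $\ell\in\mathcal I$, choose $\ell'\in\mathcal S$ within $\rho$ of $\ell-c$. Then $\ell-\ell'$ lies in this ball, so $\ell\in\mathcal S$. □

**Lemma 4** *Let $(\mu_l,\beta_l)$, $1\le l\le L$, be pairs as in Lemma 3. There are real polynomials $g_l\equiv\beta_l\pmod{\mu_l}$, of arbitrarily high degrees, whose product is free.*

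**Proof:** Apply Lemma 3 with a common $\tau$. Write the resulting polynomials as $\gamma_l\lambda_l$, where the real factors $\gamma_l$ and $\lambda_l$ have their roots in $\Gamma_\tau$ and $\Lambda$ respectively, and $\deg\lambda_l>\deg\mu_l$.

Put $w_\epsilon=1+\epsilon s+\tau^2s^2$, which is Hurwitz for $\epsilon>0$. If $\zeta\in\Gamma_\tau$, then $w_0'(\zeta)\ne0$. For small $(\epsilon,\theta)$, the equation $w_\epsilon(s)=e^{i\theta}w_0(\zeta)$ therefore has a solution that tends to $\zeta$ as $(\epsilon,\theta)\to0$. Using different values of $\theta$ for repeated roots, we obtain real polynomials $\tilde\gamma_l$ that tend to $\gamma_l$ as $\epsilon\to0$. Their roots, taken together, are distinct, nonreal, and satisfy $|w_\epsilon|=1$.

Since $\beta_l$ is invertible modulo $\mu_l$, so is $\gamma_l$. We can thus add to $\lambda_l$ a polynomial of degree less than $\deg\mu_l$, tending to zero with $\epsilon$, to get $\tilde\lambda_l$ with $\tilde\gamma_l\tilde\lambda_l\equiv\beta_l\pmod{\mu_l}$. Fix $\epsilon>0$ so small that all roots of each $\tilde\lambda_l$ have negative real part and satisfy $|w_\epsilon|>1$.

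Now put $g_l=\tilde\gamma_l(\tilde\lambda_l+t_l\mu_l)$, choosing small real numbers $t_l$ in turn. The roots of the second factor are the solutions of $\tilde\lambda_l/\mu_l=-t_l$. For all but finitely many $t_l$, they are simple and avoid the roots already chosen. Then $\prod_lg_l$ is free, with $w=w_\epsilon$. □

We now return to multi-affine polynomials. A *substitution* is a tuple $p=(p_1,\dots,p_m)$ of nonzero real polynomials vanishing at $0$. For a nonzero multi-affine $F(z_1,\dots,z_m)$, let $d(F,p)$ be the largest value of $\sum_{k\in J}\deg p_k$ over the monomials $\prod_{k\in J}z_k$ of $F$. Call $p$ *regular* for $F$ if $\deg F(p)=d(F,p)$. Among substitutions with given degrees, the regular ones form an open dense set, because the coefficient of $s^{d(F,p)}$ is a nonzero polynomial in the leading coefficients of the $p_k$.

**Lemma 5**

1. *Let $a,b\in\mathbb R[z_1,\dots,z_m]$ be coprime and not both zero at the origin. Among substitutions with given degrees, those for which $a(p)$ and $b(p)$ are coprime are dense.*
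2. *If $\beta$ is multi-affine and $\beta(0)=1$, there is a nonempty open set of vectors $c$ such that $\beta(cs)>0$ for all $s\ge0$.*

**Proof:** For part 1, the common complex zero set $X$ of $a$ and $b$ is empty or has codimension at least two. Let $P$ be the complex vector space of tuples that vanish at $0$ and have at most the given degrees. For $s\ne0$, the evaluation map $P\to\mathbb C^m$ is linear and onto. Hence $\{(p,s):s\ne0,\ p(s)\in X\}$ has dimension less than $\dim P$. Its projection lies in a proper algebraic subset of $P$, whose real points are nowhere dense among the real tuples. Also, $s=0$ is never a common root.

For part 2, we use induction on $m$, the case $m=0$ being trivial. Write $\beta=\beta_0+z_m\beta_1$. We may assume that $\beta_1\ne0$. In the open set obtained for $\beta_0$, choose $c'$ so that $c's$ is regular for both $\beta_0$ and $\beta_1$. Choose the sign of $\epsilon$ so that the second summand in
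$$\beta_0(c's)+\epsilon s\,\beta_1(c's)$$
has positive leading coefficient. Both summands are then positive beyond some $s_0$ independent of $|\epsilon|$. For small $|\epsilon|$, the sum is also positive on $[0,s_0]$. The leading coefficients cannot cancel, so $(c',\epsilon)s$ is regular for $\beta$. The degree is therefore locally constant, and positivity on $[0,\infty)$ persists near $(c',\epsilon)$. □

Call a substitution *good* for $F$ if it is regular for $F$ and $F(p)$ is Hurwitz. The next lemma is the central step.

**Lemma 6** *Let $F$ be an irreducible real multi-affine polynomial with $F(0)=1$ and nonzero linear part. Then $F$ has a good substitution.*

**Proof:** After renumbering the variables, write $F=a+z_1b$, where $a$ and $b$ do not involve $z_1$, $a(0)=1$ and $b(0)\ne0$. Since $F$ is irreducible, $a$ and $b$ are coprime. We first choose $p_2,\dots,p_m$ so that $b(p)$ is free.

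Factor $b=b(0)B_1\cdots B_L$ into irreducible polynomials with $B_l(0)=1$, allowing $L=0$. Since $b$ is multi-affine, the factors involve disjoint sets of variables. Select a variable $y_l$ appearing in $B_l$, and write $B_l=\beta_l+y_l\delta_l$. Then $\beta_l(0)=1$, $\delta_l\ne0$, and $\beta_l$ and $\delta_l$ are coprime.

For every variable $z_k$ other than $z_1$ and the $y_l$, substitute $c_ks$ with $c_k\ne0$. By Lemma 5, we can arrange that for each $l$:

- $\beta_l(cs)>0$ on $[0,\infty)$;
- $cs$ is regular for $\delta_l$;
- $\beta_l(cs)$ and $\delta_l(cs)$ are coprime.

Apply Lemma 4 to the pairs $(s\,\delta_l(cs),\ \beta_l(cs))$, taking $\deg g_l>m$. For $y_l$, substitute
$$\frac{g_l-\beta_l(cs)}{\delta_l(cs)},$$
which is a nonzero polynomial vanishing at $0$. Then $B_l(p)=g_l$. This substitution is regular for $B_l$, because it is regular for $\delta_l$ and $\deg g_l>d(\beta_l,p)$. Hence it is regular for $b$, and $b(p)=b(0)\prod_lg_l$ is free.

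By part 1 of Lemma 2, both properties survive small changes of $p$ that preserve its degrees. By Lemma 5, we may therefore also assume that $a(p)$ and $b(p)$ are coprime. Part 2 of Lemma 2 now gives a Hurwitz polynomial $h\equiv a(p)\pmod{s\,b(p)}$ with $\deg h>d(a,p)$. Put
$$p_1=\frac{h-a(p)}{b(p)}.$$
This is a nonzero polynomial vanishing at $0$, and $F(p)=h$. Finally, $d(F,p)=\deg p_1+d(b,p)=\deg h$, so $p$ is good. □

The last lemma raises degrees by adding one fast root at a time, a device that goes back to Fisher and Fuller [1958].

**Lemma 7** *If $p$ is good for $F$, then for each $k$ there is a good substitution in which $\deg p_k$ is larger by one and all other degrees are unchanged.*

**Proof:** Write $F=F_0+z_kF_1$. The claim is trivial if $F_1=0$. Otherwise, since goodness is open among substitutions with the same degrees, we may assume that $p$ is also regular for $F_1$.

Add $\epsilon s^{1+\deg p_k}$ to $p_k$. This adds $\epsilon q$ to $h=F(p)$, where
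$$\deg q=1+\deg p_k+d(F_1,p)\le1+\deg h.$$
For small $\epsilon\ne0$, the polynomial $h+\epsilon q$ has degree $\max(\deg h,\deg q)$, so the new substitution is regular.

If $\deg q\le\deg h$, then $h+\epsilon q$ is Hurwitz for small $\epsilon$. Otherwise all but one of its roots tend to the roots of $h$. The remaining root is real and asymptotic to $-c/\epsilon$, where $c$ is the ratio of the leading coefficients of $h$ and $q$. Choose the sign of $\epsilon$ to make it negative. □

We can now answer the question posed in Section 1.

**Theorem 1 (realizability)** *For an equilibrium model $M$, the following are equivalent:*

1. *$M$ has a stable realization.*
2. *$A$ is invertible and every component of the response graph is damped.*
3. *There is an $r_0$ such that $M$ has a stable realization for every choice of orders $r_j\ge r_0$.*

**Proof:** Assume condition 1. Then $\det A=\chi(0)\ne0$, and Lemma 1 gives $\chi=\det A\prod_CF_C(Q(s))$. Each factor $F_C(Q(s))$ has degree at most $\sum_{j\in C}r_j$. Equality holds for every $C$, because $\deg\chi=\sum_{j\in D}r_j$. Each factor is thus a nonconstant Hurwitz polynomial, so its coefficient of $s$ is nonzero. Since $Q(0)=0$, the linear part of $F_C$ is nonzero, and $C$ is damped.

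Assume condition 2. By Lemmas 1 and 6, each $F_C$ has a good substitution for the variables $z_{ij}$ with $j\in C$. These sets of variables are disjoint. Let $r_0$ exceed all of the degrees used. Given orders $r_j\ge r_0$, use Lemma 7 to raise the degree of the polynomial substituted for $z_{jj}$ to $r_j$. The resulting matrix $Q$ satisfies (1), and $\chi$ is Hurwitz. This proves condition 3, which implies condition 1. □

**Corollary 1** *Let $A$ be an irreducible real $n\times n$ matrix, $n\ge2$. There are nonzero real polynomials $p_i$ with $p_i(0)=0$ for which $\det(A+\operatorname{diag}(p_1,\dots,p_n))$ is Hurwitz if and only if $\det A\ne0$ and some principal minor of order $n-1$ is nonzero.*

**Proof:** Apply Theorem 1 with $D=V$ and $R$ diagonal. The inverse of an invertible irreducible matrix is irreducible, so $H$ has one component. The diagonal entries of $K$ are the principal minors of order $n-1$ divided by $\det A$. □

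A generic principal minor is nonzero exactly when its vertex set is covered by disjoint cycles. Corollary 1 therefore gives the statement about $k=n$ and $k=n-1$ made in Section 1.

For the general graphical criterion, let the *structure* of a model consist of $V$, $D$, $R$ and the list of variables appearing in each equation.

**Theorem 2 (structural stability)** *For a given structure, the following are equivalent:*

1. *Some model with this structure has a stable realization.*
2. *For almost every Jacobian with this structure, the model has a stable realization.*
3. *A total causal mapping exists, and its augmented causal graph satisfies the Damped Feedback Principle.*

*The choice of mapping in condition 3 is immaterial.*

**Proof:** If there is no total causal mapping, then $\det A=0$ and all three conditions fail. Otherwise, fix any such mapping $\sigma$.

We first recall a standard property of causal orderings. Suppose that $A$ is invertible, and let $U$ consist of $l$ and its ancestors along solid arcs. The equations mapped to $U$ involve only $U$, so they form an invertible square block of $A$. Hence $K_{li}=0$ unless $\sigma(i)\in U$. Conversely, suppose that $\sigma(i)\in U$. Set to $1$ the entries of $A$ on the mapping and on one solid path from $\sigma(i)$ to $l$, and set the rest to $0$. This gives an invertible matrix with $K_{li}\ne0$. Thus $K_{li}\ne0$ for almost every $A$.

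Let $H^*$ be the graph on $D$ with an arc $j\to l$ whenever a dashed arc, followed by a possibly empty solid path, leads from $j$ to $l$. We have shown that $H\subseteq H^*$, with equality for almost every $A$. Adding arcs preserves the property that every component has a self-loop. By Theorem 1, conditions 1 and 2 are therefore both equivalent to this property of $H^*$.

A self-loop of $H^*$ at $j$ corresponds to a cycle of $G^+$ whose only dashed arc leaves $j$. It remains to show that $H^*$ and $G^+$ divide $D$ into the same components. Walks in $H^*$ clearly give walks in $G^+$.

For the converse, note that $G^+$ has an arc from $i$ to $\sigma(i)$ which is dashed if $i\in D$, and solid if $i$ is static and $\sigma(i)\ne i$. Following the permutation $\sigma$, each $j\in D$ therefore lies on a cycle that leaves $j$ by a dashed arc. Prefix this cycle to any walk from $j$ to $l\in D$, and cut the result before each dashed arc. This gives a walk from $j$ to $l$ in $H^*$. □

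The final theorem states the consequences for manipulation.

**Theorem 3 (instability)**

1. *No realization of $M$ is stable after the manipulation of $T$ if and only if $A_{V\setminus T}$ is singular or the response graph of $M_T$ has an undamped component.*
2. *Suppose that neither obstruction is present, $A$ is invertible, and $T$ consists of one dynamic variable. Then a single realization is stable both before and after the manipulation.*

**Proof:** Every realization of $M$ restricts to one of $M_T$. Conversely, a matrix $Q$ satisfying (1) for $M_T$ extends to one for $M$: put $Q_{jj}=s$ for $j\in T\cap D$, and zeros in the other new positions. Part 1 now follows from Theorem 1.

For part 2, let $T=\{t\}$. Take a matrix $Q$ for $M_T$ whose characteristic polynomial $u$ is Hurwitz. Extend it by $Q_{tt}=s/\epsilon$ and zeros elsewhere. Then $\epsilon\chi=su+\epsilon v$, where $v$ does not depend on $\epsilon$, $\deg v\le\deg u$ and $v(0)=\det A\ne0$. As $\epsilon\to0$, all but one of the roots tend to the roots of $u$. The remaining root is $-\epsilon v(0)/u(0)+O(\epsilon^2)$, which is negative for small $\epsilon$ of the appropriate sign. □

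## 6 Discussion

We have shown that there are exactly two reasons why an equilibrium model may have no stable dynamics behind it. Either its Jacobian is singular, or one of its feedback components is undamped. The instability found by Dash and Druzdzel is of the first kind, since a dynamic variable on no feedback loop forces the determinant to vanish. The instability of Section 3.1 is of the second kind, which solving the manipulated equations does not reveal.

### 6.1 The Scope of the Criterion

Both forms of the criterion can be checked in polynomial time. For a rational Jacobian, Theorem 1 requires one matrix inversion and a search for components. Theorem 2 requires one bipartite matching and reachability computations.

A model that fails the test has no exponentially stable realization. Sustained oscillation is still possible, and nonlinear terms may then produce slower convergence. Even this is excluded if some component $C$ of $H$ has no cycle of length one or two. In that case $F_C(Q(s))=1+O(s^3)$, so its roots $\zeta$ satisfy $\sum\zeta^{-1}=\sum\zeta^{-2}=0$. If none had positive real part, the first equation would make them all imaginary, contradicting the second.

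A model that passes the test has some stable realization, but this need not be the true one. Passing means that no argument from the equilibrium equations and $R$ alone can establish instability.

### 6.2 Future Directions

Our proof gives no explicit bound on the orders required. The ring of Section 3.2 shows that they must grow at least linearly with the number of variables in the worst case. The theorems also do not decide stability for prescribed small orders, and so do not settle the first-order problem of Belabbas.

Part 2 of Theorem 3 does not extend to arbitrary manipulations. In the system $p(d/dt)x=x-2u$, $u=x$, the characteristic polynomial is $p+1$ before $u$ is manipulated and $p-1$ afterward. Each can be made Hurwitz, but not by the same $p$. An exact criterion for stability both before and after a general manipulation must therefore involve signs as well as graphs, and we leave it open.
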